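\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Ni}{\mathbb{N}_\infty}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\Need}{\mathrm{Need}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\dem}{\mathrm{dem}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\It}{\mathrm{It}}
\newcommand{\aff}[2]{\langle #1,#2\rangle}
\newcommand{\un}{\underline{n}}

\title{Data-Oblivious Productivity of Moded Stream Programs\\ in Horn Clause Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to establish productivity of a stream program is to ignore the
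elements and count the cells. We determine the power of this method for Horn
clause programs in which every predicate has one output stream, clause bodies
have acyclic data flow, and input streams are consumed by term matching.
Recursion may be nested arbitrarily. Erasing the elements leaves a program over
one unary function symbol, whose clauses are chosen by an adversary. We prove
three results about these counting programs. It is decidable, though not
primitive recursive, whether a predicate produces a given number of cells.
Productivity is $\Pi^0_1$-complete, even for programs that have one clause per
predicate and terminate under term-matching resolution. Finally, a function
gives the input demand of some productive one-input predicate exactly when it is
monotone, zero at zero and primitive recursive, and either is bounded or has a
primitive recursive inverse.
\end{abstract}

\section{Introduction}

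A nonterminating derivation in Horn clause logic can still be useful, because it
may build an infinite answer piece by piece. Such a derivation is called
productive. Productivity plays the role for perpetual processes that termination
plays for ordinary programs~\cite{Lloyd}. It becomes difficult to establish when
one atom consumes the stream that another produces.

\begin{example}\label{ex:intro}
Write $t:s$ for $Cons(t,s)$, and separate the inputs of a predicate from its
output by a semicolon. Consider the clauses
\[
\begin{array}{l}
\kappa_1:\ Even(s;z)\Rightarrow Even(a:b:s;\ a:z)\\
\kappa_2:\ Even(s;u),\ Log(u;z)\Rightarrow Log(a:s;\ a:z)\\
\kappa_3:\ X(;u),\ Even(u;z)\Rightarrow X(;\ 0:z).
\end{array}
\]
Suppose that an atom is resolved only when its inputs match the head of a
clause. The query $X(;y)$ then yields one cell, after which every $Even$ atom
waits forever for a second cell. Unrestricted SLD-resolution lets $Even$ invent
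the missing cells. It builds an infinite list, but the third element of that
list is never instantiated.
\end{example}

Fu and Komendantskaya~\cite{FK} compare resolution by unification (LP-Unif), by
term matching (LP-TM), and structural resolution, which combines the two. They
distinguish three kinds of productivity. \emph{Global} productivity asks for an
infinite ground answer. \emph{Observational} productivity rests on termination
of LP-TM. \emph{Local} productivity asks that, for every $m$, a chosen variable
can be observed to depth $m$. They leave open how to establish local
productivity in advance. Termination of LP-TM is not enough to guarantee output,
since the program of Example~\ref{ex:intro} has that property.

For functional programs, the standard method is to compare the number of cells
that each definition consumes with the number that it produces
\cite{Wadge,Sijtsma,HPS}. Endrullis, Grabmayer and Hendriks~\cite{EGH08} call
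such an analysis \emph{data-oblivious}. They decide data-oblivious productivity
when the rules for stream functions contain no nested calls, and give sufficient
conditions for some nested ones. The table shows what counting says about our
example. The clause for $Log$ is nested, and its demand is already exponential.

\begin{center}
\begin{tabular}{l|ccc}
Predicate & $Even$ & $Log$ & $X$\\ \hline
Input cells needed for $m$ output cells & $2m$ & $2^m-1$ & no input\\
Produces $m$ cells & for all $m$ & for all $m$ & for $m\le 1$
\end{tabular}
\end{center}

This leaves three questions. Can the data-oblivious analysis be carried out
exactly when nesting is unrestricted? Can at least each finite observation be
decided? Which rates of production can the analysis ever certify?

We answer them for \emph{stream programs}, in which each predicate has one
output and the data flow in each clause body is acyclic. They are run by
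\emph{moded} resolution, which matches inputs and unifies outputs. Replacing
each $t:s$ by $S(s)$ gives a \emph{counting program}. We call a predicate
\emph{$m$-productive} if, given enough input, it produces $m$ cells however the
clauses are chosen. We call it \emph{productive} if this holds for all $m$. This
is a moded and data-oblivious analogue of the levels of local productivity. It
is not the notion of~\cite{FK} itself, which permits unification on every
argument.

Counting programs have no constant, no test for the end of a stream and no
comparison of terms. They turn out to be strong enough to make productivity
undecidable, yet too weak to compute anything beyond primitive recursion. The
results are organized as follows.

\begin{itemize}
\item Section~\ref{s:prog} defines stream programs and counting programs. It
shows that productivity of the counting program guarantees an infinite ground
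answer when the original clauses are exhaustive.

\item Section~\ref{s:demand} shows that $m$-productivity is decidable
(Theorem~\ref{t:dec}). A productive predicate needs only primitive recursively
many input cells and resolution steps to produce $m$ cells
(Theorem~\ref{t:upper}).

\item Section~\ref{s:programming} shows that demands can test membership in any
primitive recursive set.

\item Section~\ref{s:undec} shows that productivity is $\Pi^0_1$-complete, and
that $1$-productivity is not primitive recursive (Theorem~\ref{t:undec}). Both
lower bounds hold for LP-TM terminating programs with one clause per predicate.

\item Section~\ref{s:char} characterises the demand functions of productive
one-input predicates (Theorem~\ref{t:char}).
\end{itemize}

Sections~\ref{s:related} and~\ref{s:concl} discuss related work and conclude.

\section{Stream Programs and Moded Resolution}\label{s:prog}

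This section fixes the class of programs and relates their derivations to
functions on numbers. We write $\Ni=\N\cup\{\infty\}$ and
$m\monus n=\max(m-n,0)$. Tuples $\un$ are ordered componentwise.
\emph{Element terms} are first-order terms without stream variables, over a
signature that has a constant. For a list $w=t_1\ldots t_a$ of element terms,
$w\cdot s$ denotes $t_1:\cdots:t_a:s$. The \emph{length} of $w\cdot x$, for a
stream variable $x$, is $|w|$.

\begin{definition}[Stream Program]\label{d:prog}
Each predicate has $k\ge0$ inputs and one output. A \emph{stream clause} has the
form
\[
\kappa:\ B_1,\ldots,B_r\Rightarrow P(v_1\cdot x_1,\ldots,v_k\cdot x_k;\ w\cdot z),
\qquad
B_j=Q_j(w_{j1}\cdot u_{j1},\ldots,w_{jk_j}\cdot u_{jk_j};\ z_j),
\]
where $r\ge0$ and the following conditions hold.
\begin{itemize}
\item The stream variables $x_1,\ldots,x_k,z_1,\ldots,z_r$ are distinct, and $z$
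is one of them.
\item Each $u_{jl}$ is one of $x_1,\ldots,x_k,z_1,\ldots,z_{j-1}$.
\item Each variable of $w$ or $w_{jl}$ occurs in some $v_i$.
\end{itemize}
A \emph{stream program} is a finite set of stream clauses with at least one
clause for each predicate. It is \emph{choice-free} if it has exactly one. It is
\emph{exhaustive} if, for each predicate, every tuple of infinite streams of
ground elements is an instance of the inputs of some head for that predicate.
\end{definition}

There is no restriction on the predicates $Q_j$. A clause may feed the output of
one recursive call into another.

\begin{definition}[Moded Reduction]
An atom $P(s_1,\ldots,s_k;y)$ is \emph{reducible} by a renamed clause $\kappa$
for $P$ if there is a substitution $\sigma$ for the input variables of the head
with $\sigma(v_i\cdot x_i)\equiv s_i$ for all $i$. The \emph{moded step} replaces
the atom by $\sigma B_1,\ldots,\sigma B_r$ and binds $y$ to $\sigma(w\cdot z)$
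throughout the goal.
\end{definition}

Our queries are single atoms whose output is a variable that does not occur in
the inputs. In every resolvent the outputs are distinct variables, and each
output occurs in the inputs only of atoms to its right. Hence the occurs check
never fails, and a moded step is an LP-Unif step. In the terms of structural
resolution, it is a substitutional step that changes only the output of the
selected atom, followed by a term-matching step.

\subsection{Counting Programs}

\begin{definition}[Skeleton]
The \emph{skeleton} of a stream program replaces every $w\cdot s$ by
$S^{|w|}(s)$ and keeps the clause names. Programs of this form are
\emph{counting programs}. For a clause as in Definition~\ref{d:prog} we write
$a_i=|v_i|$, $b=|w|$ and $c_{jl}=|w_{jl}|$.
\end{definition}

A counting program is itself a stream program, if $S(s)$ is read as $0:s$.
Erasing the elements removes the information that selects a clause, so we record
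the selection separately. \emph{Evidence} for $P$ is a finite or infinite tree
$e=\kappa\ e_1\ldots e_r$, where $\kappa$ is a clause for $P$ and $e_j$ is
evidence for $Q_j$.

A moded derivation \emph{follows} $e$ if each atom is resolved, if at all, by
the clause at the corresponding node of $e$. It is \emph{fair} if every atom
that becomes reducible by that clause is eventually resolved. The accumulated
substitution can only increase the length of a term, so every term in a
derivation has a \emph{limit length} in $\Ni$.

\begin{definition}[Production of Evidence]
Let $\kappa$ be a counting clause and let $f_j:\Ni^{k_j}\to\Ni$ be monotone, for
$1\le j\le r$. If $n_i<a_i$ for some $i$, put $\kappa[f_1,\ldots,f_r](\un)=0$.
Otherwise put $\kappa[f_1,\ldots,f_r](\un)=b+\val(z)$, where
\[
\val(x_i)=n_i-a_i,\qquad
\val(z_j)=f_j\bigl(c_{j1}+\val(u_{j1}),\ldots,c_{jk_j}+\val(u_{jk_j})\bigr).
\]
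Define $\sem{e}^0=0$,
$\sem{\kappa\ e_1\ldots e_r}^{d+1}=\kappa[\sem{e_1}^d,\ldots,\sem{e_r}^d]$, and
$\sem{e}=\sup_d\sem{e}^d$.
\end{definition}

The value $\sem{e}^d(\un)$ is monotone in $d$ and $\un$, and it depends only on
the top $d$ levels of $e$. The next lemma is an instance of Kahn's
principle~\cite{Kahn}.

\begin{lemma}\label{l:kahn}
In a fair derivation from $P(S^{n_1}(x_1),\ldots,S^{n_k}(x_k);y)$ that follows
$e$, the limit length of $y$ is $\sem{e}(\un)$.
\end{lemma}

\begin{proof}
The variables $x_i$ of the query are never bound. Consider any atom of the
derivation. Let $e'$ be its evidence, and let $\un'$ and $m'$ be the limit
lengths of its inputs and its output. We show $m'\ge\sem{e'}^d(\un')$ by
induction on $d$. This is trivial if $d=0$ or if $n'_i<a_i$ for some $i$.
Otherwise the atom becomes reducible and is resolved. The clause variable $x_i$
then has limit length $n'_i-a_i$. By the induction hypothesis and monotonicity,
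$z_1,\ldots,z_r$ in turn have limit lengths at least
$\val(z_1),\ldots,\val(z_r)$. So $m'\ge b+\val(z)$.

For the converse, stop the derivation after finitely many steps, and let $\un'$
and $m'$ be the lengths at that moment. We show that $m'\le\sem{e'}^d(\un')$ for
all large $d$, by induction on the finite tree of atoms created so far. An
unresolved atom has $m'=0$. A resolved atom has $n'_i\ge a_i$ for all $i$, and
the computation above applies with the inequalities reversed.
\end{proof}

\begin{definition}[Data-Oblivious Productivity]
A predicate $P$ of a counting program is \emph{$m$-productive} if for every
evidence $e$ for $P$ there is $\un\in\N^k$ with $\sem{e}(\un)\ge m$. It is
\emph{productive} if it is $m$-productive for all $m\in\N$. Its
\emph{production function} is $\pi_P(\un)=\min_e\sem{e}(\un)$.
\end{definition}

A predicate of a choice-free program has only one evidence, so for these
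programs the definition describes the actual behaviour. In general it gives a
sound test for programs with data.

\begin{proposition}\label{p:sound}
Let $\Phi$ be an exhaustive stream program. Let $P$ be a predicate without
inputs that is productive in the skeleton of $\Phi$. Then every moded derivation
from $P(;y)$ that eventually resolves each reducible atom instantiates $y$, in
the limit, to an infinite stream of ground elements.
\end{proposition}

\begin{proof}
All elements in the derivation are ground, by the third condition of
Definition~\ref{d:prog}. We construct evidence $e$. A resolved atom is given the
clause that resolved it. For an atom that is never resolved, extend its limit
inputs to infinite ground streams and choose a clause whose inputs match them.
Below that node, complete $e$ arbitrarily.

Such an atom has an input whose limit length is less than the corresponding
$a_i$, since otherwise it would become reducible. So erasing the elements gives
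a fair derivation that follows $e$. By Lemma~\ref{l:kahn}, the limit length of
$y$ is $\sem{e}=\infty$.
\end{proof}

From now on, all programs are counting programs.

\section{Productivity by Demand}\label{s:demand}

In this section we decide $m$-productivity by sending the demand for $m$ cells
backwards through the clauses. First we remove the quantifier over evidence.
Define $\pi_P^0=0$ and
\[
\pi_P^{d+1}=\min_\kappa\ \kappa[\pi^d_{Q_1},\ldots,\pi^d_{Q_r}],
\]
where $\kappa$ ranges over the clauses for $P$ and the minimum is pointwise.

\begin{lemma}\label{l:compact}
We have $\pi_P^d(\un)=\min_e\sem{e}^d(\un)$ and $\pi_P=\sup_d\pi^d_P$. Moreover,
$P$ is $m$-productive iff $\pi_P^d(\un)\ge m$ for some $d$ and some
$\un\in\N^k$.
\end{lemma}

\begin{proof}
The first claim is proved by induction on $d$. Monotonicity gives
$\pi^{d+1}_P\le\sem{e}^{d+1}$ for every $e$. To attain equality at $\un$, choose
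a minimising clause. Then choose $e_1,\ldots,e_r$ in this order, so that $e_j$
attains $\pi^d_{Q_j}$ at the arguments determined by the earlier choices.

This gives $\pi_P\ge\sup_d\pi_P^d$ and the ``if'' part of the last claim. For
the converses, let $\un_0\le\un_1\le\cdots$ and suppose that $\pi_P^d(\un_d)<m$
for all $d$. The sets $\{e\mid\sem{e}^d(\un_d)<m\}$ are nonempty and decreasing,
and membership in the $d$th set depends only on the top $d$ levels of $e$. By
K\"onig's lemma, some $e$ belongs to all of them. A constant sequence gives
$\pi_P\le\sup_d\pi_P^d$. The sequence $\un_d=(d,\ldots,d)$ gives the ``only if''
part.
\end{proof}

\begin{definition}[Demand Procedure]
The call $\Need(P,0)$ returns the zero vector in $\N^k$. For $m\ge1$, the call
$\Need(P,m)$ does the following for each clause for $P$.
\begin{enumerate}
\item Set $\dem(z)=m\monus b$, and set $\dem$ to $0$ on the other variables.
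\item For $j=r,\ldots,1$, compute $(n_1,\ldots,n_{k_j})=\Need(Q_j,\dem(z_j))$.
For each $l$, replace $\dem(u_{jl})$ by $\max(\dem(u_{jl}),\,n_l\monus c_{jl})$.
\item Form the vector $(a_1+\dem(x_1),\ldots,a_k+\dem(x_k))$.
\end{enumerate}
It returns the componentwise maximum of these vectors. A call with argument $0$
has \emph{height} $0$. Any other terminating call has height one more than the
maximum height of its subcalls, where the empty maximum is $0$.
\end{definition}

\begin{lemma}\label{l:adjoint}
For $\un\in\Ni^k$, we have $\pi_P^d(\un)\ge m$ iff $\Need(P,m)$ terminates with
height at most $d$ and $\un\ge\Need(P,m)$.
\end{lemma}

\begin{proof}
Both sides hold if $m=0$. For $m\ge1$ we use induction on $d$.
\begin{itemize}
\item Base Case. For $d=0$ both sides are false.
\item Step Case. Fix a clause $\kappa$ for $P$. The inequality
$\kappa[\pi^d_{Q_1},\ldots,\pi^d_{Q_r}](\un)\ge m$ holds iff $n_i\ge a_i$ for all
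$i$ and $\val(v)\ge\dem(v)$ for every variable $v$, with $\dem$ as in step~1. We
eliminate the conditions on $z_r,\ldots,z_1$ in turn. By the induction
hypothesis, $\val(z_j)\ge\dem(z_j)$ iff $\Need(Q_j,\dem(z_j))$ terminates with
height at most $d$ and each component $l$ of its result is at most
$c_{jl}+\val(u_{jl})$. Step~2 records exactly these inequalities. They concern
only the $x_i$ and $z_1,\ldots,z_{j-1}$. At the end, the remaining conditions are
$n_i\ge a_i+\dem(x_i)$. The conjunction over all clauses gives the claim for
$d+1$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{c:need}
$P$ is $m$-productive iff $\Need(P,m)$ terminates. In that case,
$\pi_P(\un)\ge m$ iff $\un\ge\Need(P,m)$.
\end{corollary}

For a productive $P$ we call $m\mapsto\Need(P,m)$ its \emph{demand function}. By
the corollary, it is monotone. The next lemma shows that nontermination of the
procedure can be recognised.

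\begin{lemma}\label{l:cover}
A terminating call $\Need(Q,m)$ has no proper descendant $\Need(Q,m')$ with
$m'\ge m$.
\end{lemma}

\begin{proof}
Suppose that such a descendant has height $d$ and result $\un$. By
Lemma~\ref{l:adjoint}, $\pi_Q^d(\un)\ge m'\ge m$. By the same lemma,
$\Need(Q,m)$ has height at most $d$. This is impossible, because a call is
higher than its proper descendants.
\end{proof}

\begin{theorem}[Finite Observations]\label{t:dec}
Given a counting program, a predicate $P$ and a number $m$, it is decidable
whether $P$ is $m$-productive. Hence productivity is a $\Pi^0_1$ property.
\end{theorem}

\begin{proof}
Run $\Need(P,m)$. Abort if a call $\Need(Q,m'')$ is made inside a call
$\Need(Q,m')$ with $m''\ge m'$. If the run aborts, then $P$ is not
$m$-productive, by Lemma~\ref{l:cover} and Corollary~\ref{c:need}. If it
returns, then $P$ is $m$-productive.

Each call makes finitely many direct subcalls. So a run that neither aborts nor
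returns contains an infinite chain of nested calls. Some predicate occurs
infinitely often in that chain with strictly decreasing arguments, which is
impossible.
\end{proof}

\subsection{Primitive Recursive Bounds}

The argument of one subcall may be the result of an earlier one, so arguments
can grow quickly along a chain of calls. The following lemma bounds this growth
for a fixed program. We will apply it twice.

\begin{lemma}\label{l:bound}
Fix $p,R,c\ge1$. Consider finite ordered trees in which each node has at most
$R$ children and carries one of $p$ labels, an \emph{argument} in $\N$ and a
\emph{result} in $\N$. Assume the following.
\begin{enumerate}
\item The argument of a child exceeds by at most $c$ the maximum of its parent's
argument and the results of its earlier siblings.
\item The result of a node exceeds by at most $c$ the maximum of its argument
and the results of its children.
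\item Along each branch, the arguments of nodes with the same label strictly
decrease.
\end{enumerate}
There is a primitive recursive function $U$ such that, if the root has argument
$m$, then its result and the number of nodes are at most $U(m)$.
\end{lemma}

\begin{proof}
For a node $\nu$, consider the branch from the root to $\nu$ inclusive. The
\emph{rank} of $\nu$ is the number of labels that do not occur on it. The
\emph{weight} of $\nu$ is the sum, over the labels that do occur, of their last
arguments. If the label of a child of $\nu$ already occurs on the branch, then
the child has the same rank and a smaller weight. Otherwise it has a smaller
rank, and its weight is the weight of $\nu$ plus its own argument.

Put $U_{-1}(s)=0$ and $U_j(-1)=0$. For $j,s\ge0$ define
\[
W_0=s+U_j(s-1),\qquad W_{i+1}=W_i+U_{j-1}(s+c+W_i),\qquad U_j(s)=c+1+R\,W_R .
\]
For fixed $j$, the function $U_j$ is obtained from $U_{j-1}$ by primitive
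recursion.

We claim that $U_j(s)$ bounds the result and the subtree size of every node
$\nu$ of rank at most $j$ and weight at most $s$. We use lexicographic induction
on $(j,s)$. It suffices to show that $W_i$ bounds the argument of $\nu$, and the
result and subtree size of each of its first $i$ children. This holds for $i=0$,
since the argument of $\nu$ is at most $s$. If child $i+1$ has an old label, it
is bounded by $U_j(s-1)\le W_0$. If it has a new label, its argument is at most
$c+W_i$, so it is bounded by $U_{j-1}(s+c+W_i)\le W_{i+1}$.

The root has rank $p-1$ and weight $m$, so we take $U=U_{p-1}$.
\end{proof}

\begin{theorem}[Primitive Recursive Rates]\label{t:upper}
Let $P$ be a productive predicate of a counting program.
\begin{enumerate}
\item The demand function of $P$ is primitive recursive. There is also a
primitive recursive bound, independent of the evidence, on the number of moded
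steps needed to obtain $m$ cells from inputs of lengths $\Need(P,m)$.
\item If $P$ has one input and $\pi_P(n)$ is finite for all $n\in\N$, then
$\pi_P$ is primitive recursive on $\N$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. For $m\ge1$, form the tree of calls with positive argument in the run of
$\Need(P,m)$. Label each call by its predicate. As its result take the largest
component of the returned vector, or $0$ if the vector is empty. Conditions 1
and 2 of Lemma~\ref{l:bound} hold with constants that depend only on the
program. Condition 3 is Lemma~\ref{l:cover}. So there are at most $U(m)$ such
calls. Numbers increase only in step~3, so none exceeds $m+c\,U(m)$. The
procedure therefore runs in primitive recursive time.

The call has height $d\le U(m)$, so $\sem{e}^d(\Need(P,m))\ge m$ for every $e$.
The first half of the proof of Lemma~\ref{l:kahn} obtains this much output by
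resolving only atoms in the top $d$ levels. There are at most $(R+1)^d$ of them.

2. We approximate production from above. Define $\rho^d_Q$ by the same
recurrence as $\pi_Q^d$, starting from $\rho^0_Q=\infty$. This sequence
decreases, so at each point it is eventually constant. Let $\rho_Q$ be its
limit. Let $\Need^d$ be the demand procedure in which calls at depth $d$ return
the zero vector, the initial call having depth $0$. The induction of
Lemma~\ref{l:adjoint}, with both sides true in the base case, gives
\begin{equation}\label{e:rho}
\rho^d_Q(\un)\ge m\iff \un\ge\Need^d(Q,m).
\end{equation}
Since $P$ is productive, $\Need^d(P,m)=\Need(P,m)$ for all large $d$. Hence
$\rho_P=\pi_P$.

Let $\rho^d_{Q,i}(n)$ be the value of $\rho^d_Q$ with $n$ in position $i$ and
$\infty$ elsewhere, and define $\rho_{Q,i}$ likewise. By~\eqref{e:rho}, we have
$\rho^d_{Q,i}(\infty)=\infty$ and $\rho_Q^d(\un)=\min_i\rho^d_{Q,i}(n_i)$, where
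the empty minimum is $\infty$.

A \emph{chain} from $x_i$ in a clause is a path from $x_i$ to $z$ along edges
$u_{jl}\to z_j$, with one edge for each pair $(j,l)$. To \emph{evaluate} it at
$n$ and stage $d$, start with $n-a_i$, apply
$v\mapsto\rho^d_{Q_j,l}(c_{jl}+v)$ for each edge, and finally add $b$. Monotone
maps on $\Ni$ commute with binary minima. Therefore $\rho^{d+1}_{Q,i}(n)$ is $0$
if $n<a_i$ in some clause for $Q$. Otherwise it is the least stage-$d$ value of
a chain from $x_i$ in a clause for $Q$.

Suppose that $\rho_{Q,i}(n)$ is finite. Let $\delta(Q,i,n)$ be the first stage
at which it is finite. This number is positive and monotone in $n$. By recursion
on $\delta(Q,i,n)=d+1$, we build a tree whose root has label $(Q,i)$, argument
$n$ and result $\rho_{Q,i}(n)$.

If $n<a_i$ in some clause, the root is a leaf. Otherwise choose a chain with a
finite stage-$d$ value. All its intermediate values are finite. Evaluate the
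same chain with the limit functions $\rho_{Q_j,l}$, and make each application a
child of the root. Its argument is no larger than at stage $d$, so the child has
$\delta\le d$.

The limit evaluation agrees with the evaluation at all large stages, so its
value bounds $\rho_{Q,i}(n)$ from above. Thus conditions 1 and 2 of
Lemma~\ref{l:bound} hold. Condition 3 holds because $\delta$ strictly decreases
along branches and is monotone in the argument. So $\pi_P(n)\le U'(n)$ for some
primitive recursive $U'$, and
\[
\pi_P(n)=\max\{m\le U'(n)\mid \Need(P,m)\le n\}
\]
is primitive recursive by part~1.
\end{proof}

\subsection{Discussion}

For general programs, ``produces $m$ cells'' is only semi-decidable, and
productivity is $\Pi^0_2$-complete~\cite{EGH09}. Counting removes one
quantifier. The reason is Lemma~\ref{l:cover}: a stream that needs $m$ of its
own cells in order to produce $m$ cells is stuck. Every failure of
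data-oblivious productivity thus has a finite witness. The following sections
show that success need not have one.

\section{Programming with Demands}\label{s:programming}

Call $g:\N\to\N$ \emph{definable} if it is the demand function of a productive
one-input predicate of a choice-free program. Every definable function is
monotone and maps $0$ to $0$. In this section we show that, despite
monotonicity, definable functions can test any primitive recursive property.

We use \emph{expressions} in one variable $m$:
\[
E\ ::=\ m\ \mid\ 0\ \mid\ E+1\ \mid\ E\monus1\ \mid\ \max(E,E')\ \mid\ f(E).
\]
Here $f$ is either a definable function or one of finitely many unknowns $g_i$.
Numerals, $E+a$ and $E\monus a$ are abbreviations.

\begin{lemma}\label{l:rec}
Consider equations $g_i(0)=0$ and $g_i(m)=E_i$ for $m\ge1$. If their
call-by-value evaluation terminates on all arguments, then every $g_i$ is
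definable.
\end{lemma}

\begin{proof}
Introduce a predicate $P_E$ for each subexpression $E$, with the following
clause.
\[
\begin{array}{rcl}
&\Rightarrow& P_m(x;x)\\
P_0(x;z)&\Rightarrow& P_0(x;S(z))\\
P_E(x;z)&\Rightarrow& P_{E+1}(S(x);z)\\
P_E(S(x);z)&\Rightarrow& P_{E\monus1}(x;z)\\
P_E(x;u),\ P_{E'}(x;u'),\ Min(u,u';z)&\Rightarrow& P_{\max(E,E')}(x;z)\\
P_f(x;u),\ P_E(u;z)&\Rightarrow& P_{f(E)}(x;z)
\end{array}
\]
Add the clause $Min(x,y;z)\Rightarrow Min(S(x),S(y);S(z))$, for which
$\Need(Min,m)=(m,m)$. For a definable $f$, let $P_f$ come from a program that
defines it. For an unknown, let $P_{g_i}$ be $P_{E_i}$.

For $m\ge1$, each clause makes $\Need(P_E,m)$ perform the call-by-value
evaluation of $E$. For example, the last clause first computes $n=\Need(P_E,m)$
and then returns $\Need(P_f,n)$. A call with argument $0$ returns $0$, as the
equations require.
\end{proof}

All equations below are understood in this way. They apply to $m\ge1$, and the
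value at $0$ is $0$.

\begin{definition}[Embedding]
For a monotone unbounded $h:\N\to\N$ with $h(0)=0$, its \emph{inverse} is
$h^*(v)=\max\{n\mid h(n)\le v\}$. We call $h$ an \emph{embedding} if it is
strictly increasing and both $h$ and $h^*$ are definable.
\end{definition}

We have $h(n)\le v$ iff $n\le h^*(v)$. Hence $(h\circ h')^*=h'^*\circ h^*$, and
embeddings are closed under composition.

\begin{lemma}\label{l:emb}
\begin{enumerate}
\item For $a\ge1$ and $b\ge0$, the function $\aff{a}{b}$ that maps $0$ to $0$
and $n\ge1$ to $an+b$ is an embedding.
\item Let $h$ be an embedding with $h(n)\ge2n$. Then the function $\It(h)$ that
maps $0$ to $0$ and $n\ge1$ to $h^n(1)$ is an embedding, and $\It(h)(n)\ge2n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The equations $g(m)=g(m\monus1)+a$ and $g'(m)=g'(m\monus a)+1$ define $am$
and $\lceil m/a\rceil$. Then $\aff{a}{b}(m)=g(m)+b$ and
$\aff{a}{b}^*(m)=g'(m\monus(a+b-1))$.

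2. The function $H=\It(h)$ is strictly increasing, and $H(n)\ge2^n\ge 2n$ for
$n\ge1$. It is defined by $H(m)=h(\max(1,H(m\monus1)))$. The equation
$L(m)=L(h^*(m))+1$ terminates, because $h^*(m)\le m/2$. Its solution counts the
$n\ge0$ with $(h^*)^n(m)\ge1$, that is, with $h^n(1)\le m$. Hence
$H^*(m)=L(m)\monus1$.
\end{proof}

Put $F_0=\aff{2}{0}$ and $F_{\ell+1}=\It(F_\ell)$. These are the levels of the
Ackermann function. Each is primitive recursive, and every primitive recursive
function is eventually dominated by one of them~\cite{Peter}. For $C\ge2$, the
embedding
\[
\iota_{C,\ell}=\It(\aff{C}{0})\circ F_\ell
\]
maps $m\ge1$ to $C^{F_\ell(m)}$. It satisfies
$\iota_{C,\ell}(m+1)\ge2\,\iota_{C,\ell}(m)$. By choosing $\ell$ and then $C$,
we can make it exceed any given primitive recursive function at all $m\ge1$.

\subsection{Tests}

For a set $A$ of positive integers, let $\tau_A(m)=m$ if $m\in A$, and
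$\tau_A(m)=m\monus1$ otherwise. This function is monotone for every $A$.

\begin{example}
If $A$ is the set of positive even numbers, then
$\tau_A(m)=\max(m\monus1,\ \aff{2}{0}(\aff{2}{0}^*(m)))$. Halving and then
doubling restores $m$ exactly when nothing was lost by rounding.
\end{example}

The same idea applies to a whole computation. We run it with rounded arithmetic
while entering recursive calls, and undo it while returning. This device is due
to Schmitz and Zetzsche~\cite{SZ}. We apply it to systems whose values decrease,
so that every branch of the recursion terminates.

\begin{definition}[Shrinking System]
A \emph{shrinking system} has finitely many states, one of which is accepting,
and finitely many transitions $(q,\alpha,\beta,q')$. Here $\alpha$ and $\beta$
have the form $\aff{a}{b}$, and $\beta(n)<\alpha(n)$ for all $n\ge1$. The
transition leads from $(q,\alpha(n))$ to $(q',\beta(n))$ for each $n\ge1$. Let
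$A_q$ be the set of $v\ge1$ such that the accepting state is reachable from
$(q,v)$.
\end{definition}

\begin{lemma}\label{l:shrink}
For every state $q$ of a shrinking system, $\tau_{A_q}$ is definable.
\end{lemma}

\begin{proof}
For the accepting state put $g_q(m)=m$. For every other state put
\[
g_q(m)=\max\Bigl(m\monus1,\ \max_{(q,\alpha,\beta,q')}
\alpha\bigl(\beta^*\bigl(g_{q'}(\beta(\alpha^*(m)))\bigr)\bigr)\Bigr).
\]
We show by induction on $m\ge1$ that evaluation terminates and that
$g_q(m)=\tau_{A_q}(m)$. Fix a transition from $q$, and let $n=\alpha^*(m)$. If
$n=0$, the transition is not applicable at $(q,m)$ and its term is $0$.

Otherwise $\beta(n)<\alpha(n)\le m$. By the induction hypothesis,
$g_{q'}(\beta(n))\le\beta(n)$, with equality iff $\beta(n)\in A_{q'}$. So
$\beta^*(g_{q'}(\beta(n)))\le n$, with equality under the same condition. Since
$\alpha$ is strictly increasing, the term is at most $m$, and it equals $m$ iff
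$m=\alpha(n)$ and $\beta(n)\in A_{q'}$. Thus $g_q(m)=m$ if $m\in A_q$, and
$g_q(m)=m-1$ otherwise. Lemma~\ref{l:rec} completes the proof.
\end{proof}

\begin{lemma}[Test Lemma]\label{l:test}
If $A$ is primitive recursive, then $\tau_A$ is definable.
\end{lemma}

\begin{proof}
A deterministic counter machine decides $A$ in primitive recursive time. Choose
$\ell$ such that this time is $O(F_\ell(m))$.

A counter machine can also recover $m\ge1$ from $N=F_\ell(m)$ in $O(N)$ steps.
For $\ell=0$ it halves $N$. For $\ell+1$ it applies the machine for $\ell$
repeatedly until the value is $1$, and counts the repetitions. Each value is at
most half the previous one, so the total time is $O(N)$.

We therefore have a machine $M$ and an integer $K$ such that, started with
$N=F_\ell(m)$ in its first counter and zero in the others, $M$ decides whether
$m\in A$ in fewer than $KN$ steps.

Assign distinct primes $p_1=2,p_2,\ldots$ to the counters, and let $p$ be a
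larger prime. Encode counter values $\gamma_i$, together with an amount $t$ of
fuel, by $p^t\prod_ip_i^{\gamma_i}$. We build a shrinking system on the states
of $M$. Its transitions have the following pairs $(\alpha,\beta)$.
\[
\begin{array}{ll}
\text{increment counter } i & (\aff{p}{0},\ \aff{p_i}{0})\\
\text{counter } i \text{ is positive, and is decremented} & (\aff{pp_i}{0},\ \aff{1}{0})\\
\text{counter } i \text{ is zero} & (\aff{pp_i}{pb},\ \aff{p_i}{b})\quad\text{for } 0<b<p_i
\end{array}
\]
Halting states have no transitions. Consider a nonhalting state and a code $v$
with $t\ge2$. Exactly one transition applies. It performs the step of $M$ and
lowers $t$ by one. In the last case, the required $n$ is positive because
$v/p\ge p>p_i$.

Let $\iota=\iota_{C,\ell}$ with $C=2p^K$. Then $\iota(m)=2^Np^{KN}$ encodes the
initial configuration, and at least two units of fuel remain before every step.
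So $\iota(m)\in A_{q_0}$ iff $m\in A$, where $q_0$ is the initial state. Since
$\iota^*(\iota(m)-1)=m-1$, we obtain
$\tau_A=\iota^*\circ\tau_{A_{q_0}}\circ\iota$.
\end{proof}

We also need a test that gains a cell. Let $\sigma_A(m)=m+1$ if $m\in A$, and
$\sigma_A(m)=m$ otherwise. With $A+1=\{n+1\mid n\in A\}$, we have
$\sigma_A(m)=\tau_{A+1}(m+1)$. So $\sigma_A$ is definable for every primitive
recursive set $A$ of positive integers.

\section{Undecidability of Productivity}\label{s:undec}

We now feed a stream through a test back into itself. Choice-free programs have
no overlapping clauses. We first show that they can also be made LP-TM
terminating. Recall that LP-TM matches all arguments, including the output, and
never instantiates the goal. These are the two conditions that Fu and
Komendantskaya impose when comparing structural resolution with
SLD-resolution~\cite{FK}.

\begin{lemma}\label{l:guard}
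Every choice-free program can be transformed into a choice-free, LP-TM
terminating program in which, for each original predicate $P$, the call
$\Need(P,m)$ has the same termination behaviour and the same result.
\end{lemma}

\begin{proof}
Introduce a predicate $P'$ for each $P$, and the fact
$\Rightarrow Tail(S(x);x)$. The clause for $P'$ is the old clause for $P$ with
two changes. The output of the head receives one more $S$. Each body atom
$Q_j(\underline s;z_j)$ becomes $Q_j'(\underline s;z_j'),\ Tail(z_j';z_j)$, with
$z_j'$ fresh. The new clause for $P$ is
\[
P'(\underline x;u),\ Tail(u;z)\Rightarrow P(\underline x;z).
\]
A demand of $0$ passes through $Tail$ unchanged. A demand $m\ge1$ becomes $m+1$,
and $(m+1)\monus(b+1)=m\monus b$. So each call $\Need(Q,m)$ with $m\ge1$ is
simulated by $\Need(Q',m+1)$.

Every body atom is now a $Tail$ atom or a primed atom whose output is a variable
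that does not occur in the head. Under LP-TM that variable is never
instantiated, so the primed atom matches no head. Since $Tail$ is defined by a
fact, LP-TM terminates.
\end{proof}

\begin{theorem}[Undecidability]\label{t:undec}
Productivity of counting programs is $\Pi^0_1$-complete, and $1$-productivity is
not primitive recursive. Both lower bounds hold for predicates without inputs in
choice-free, LP-TM terminating programs.
\end{theorem}

\begin{proof}
Membership in $\Pi^0_1$ is Theorem~\ref{t:dec}. Let $M$ be a deterministic
counter machine, and let
\[
H=\{n\ge1\mid M\text{ halts from empty counters within } n\text{ steps}\}.
\]
The set $H+1$ is decided in linear time by running $M$ with one more counter as
a clock. So the proof of Lemma~\ref{l:test} applies with $\ell=0$ and a constant
$K$ independent of $M$. It constructs, primitive recursively in $M$, a predicate
$T$ with demand function $\sigma_H$. Add the clause
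\[
X(;u),\ T(u;z)\Rightarrow X(;S(z)).
\]
For $m\ge1$, the call $\Need(X,m)$ computes $\sigma_H(m-1)$ and then calls
$\Need(X,\sigma_H(m-1))$. This is $\Need(X,m)$ again if $m-1\in H$, and
$\Need(X,m-1)$ otherwise. By Corollary~\ref{c:need}, $X$ is $m$-productive iff
$H$ has no element below $m$. Thus $X$ is productive iff $M$ does not halt.

Given also a number $\ell$, let $Big$ have demand function
$F_\ell\circ\aff{3}{0}$, and add
\[
X(;u),\ Big(u;z)\Rightarrow Y(;z).
\]
This program is constructed primitive recursively from $M$ and $\ell$, by
Lemma~\ref{l:emb}. The predicate $Y$ is $1$-productive iff $X$ is
$F_\ell(3)$-productive, that is, iff $M$ does not halt in fewer than $F_\ell(3)$
steps. Halting within such an Ackermannian bound is not a primitive recursive
problem~\cite{Schmitz}. Finally, apply Lemma~\ref{l:guard} to both programs.
\end{proof}

\begin{corollary}
No sound proof system with recursively enumerable theorems proves productivity
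of every productive predicate of a choice-free, LP-TM terminating counting
program.
\end{corollary}

\section{Characterisation of Demand Functions}\label{s:char}

A test changes the demand by at most one cell. By iterating tests, we now obtain
every function that Theorem~\ref{t:upper} allows.

\begin{lemma}\label{l:strict}
Every strictly increasing primitive recursive function $G$ with $G(0)=0$ is
definable.
\end{lemma}

\begin{proof}
Let $B$ be the complement of the range of $G$. It is primitive recursive,
because $G(n)\ge n$. Let $\up(m)$ be the least value of $G$ that is at least
$m$, so that $\up(m)\le G(m)$. Iterating $\sigma_B$ from $m$ climbs to $\up(m)$
in unit steps and then stays there.

Choose $\iota=\iota_{C,\ell}$ with $\iota(m)\ge G(m)$ for all $m$, and define
\[
V(m)=\max\bigl(\iota^*(m),\ \sigma_B(V(m\monus1))\bigr).
\]
The function $\sigma_B$ is monotone and fixes the values of $\up$. Induction on
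$v$ therefore gives $V(v)\le\up(\iota^*(v))$.

Let $m\ge1$ and $v=2\iota(m)-1$. Then $\iota(m)\le v<\iota(m+1)$, so
$V(v)\le\up(m)$. On the other hand, $V(\iota(m))\ge m$, and hence
$V(v)\ge\sigma_B^{\,\iota(m)-1}(m)=\up(m)$. The equations
\[
\up(m)=V\bigl(\aff{2}{0}(\iota(m))\monus1\bigr),\qquad
G(m)=\up\bigl(G(m\monus1)+1\bigr)
\]
therefore hold for $m\ge1$. They terminate, so Lemma~\ref{l:rec} applies.
\end{proof}

\begin{theorem}[Characterisation]\label{t:char}
For $g:\N\to\N$, the following are equivalent.
\begin{enumerate}
\item $g$ is the demand function of a productive one-input predicate of a
counting program.
\item $g$ is the demand function of a productive one-input predicate of a
choice-free, LP-TM terminating counting program.
\item $g$ is monotone and primitive recursive, $g(0)=0$, and either $g$ is
bounded or $g^*$ is primitive recursive.
\end{enumerate}
\end{theorem}

\begin{proof}
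Clearly 2 implies 1. Assume 1, for a predicate $P$. Then $g$ is monotone and
$g(0)=0$. If $g$ is unbounded, then $\pi_P=g^*$ on $\N$, by
Corollary~\ref{c:need}. So 3 follows from Theorem~\ref{t:upper}.

Assume 3. By Lemma~\ref{l:guard}, it suffices to show that $g$ is definable.
\begin{itemize}
\item Suppose that $g$ is bounded, and thus constant from some $J\ge1$ onwards.
Let $f_j$ map $0$ to $0$ and every positive number to $g(j)$. It is defined by a
numeral. Then $g(m)=\max_{1\le j\le J}f_j(m\monus(j-1))$.

\item Suppose that $g$ is unbounded. Choose $\iota=\iota_{C,\ell}$ with
$\iota(n+1)>2g^*(n)$ for all $n\ge0$. Then $\iota(n+1)-\iota(n)>g^*(n)$. The
function $G(m)=\iota(g(m))+m$ is primitive recursive and strictly increasing,
and $G(0)=0$. So it is definable by Lemma~\ref{l:strict}. Since
$m\le g^*(g(m))$, we have $\iota(g(m))\le G(m)<\iota(g(m)+1)$. Hence
$g=\iota^*\circ G$.\qedhere
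\end{itemize}
\end{proof}

\subsection{Discussion}

The equivalence of 1 and 2 shows that choice between clauses adds no demand
functions. The lower bounds are therefore not caused by the adversary. They
concern deterministic programs whose streams contain a single constant.

The theorem also limits every sound criterion that works by certifying the
skeleton. Such a criterion can accept only programs with primitive recursive
demand. Conversely, no smaller class of growth rates, such as the polynomial or
the elementary ones, covers all productive skeletons.

\section{Related Work}\label{s:related}

\textit{Productivity in Logic Programming.} Computations at infinity are
described by Lloyd~\cite{Lloyd}. The separation of matching from unification,
the use of clause names as evidence, and the definition of productivity by
finite levels follow Fu and Komendantskaya~\cite{FK}. Komendantskaya and
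Li~\cite{KL} combine structural resolution with loop detection to compute
regular infinite answers. Moded steps are a case of the input-consuming
derivations studied by Bossi, Etalle and Rossi~\cite{BER}. Under unrestricted
unification, halting is undecidable for a single binary clause~\cite{DLR}. That
construction relies on equalities between terms, which counting programs cannot
test.

\textit{Quantitative Analysis of Streams.} Counting arguments go back to
Wadge~\cite{Wadge} and Sijtsma~\cite{Sijtsma}, and underlie sized
types~\cite{HPS}. The closest work is by Endrullis \emph{et al.}, who decide
productivity of pure stream specifications~\cite{EGHIK} and data-oblivious
productivity of flat ones~\cite{EGH08}. The data-oblivious viewpoint, including
an opponent who controls the data, is theirs. Their decidable classes exclude
nested calls from the rules for stream functions, and their production functions
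are periodically increasing. To our knowledge, neither decidability nor the
possible production functions were known for arbitrary nesting.

\textit{Undecidability of Productivity.} Endrullis, Grabmayer and
Hendriks~\cite{EGH09} prove $\Pi^0_2$-completeness for a restricted lazy stream
format. Sattler and Balestrieri~\cite{SB} show that polymorphic stream equations
are Turing complete. Those systems do not inspect elements either, but they move
elements by lazy projections, so an element can be undefined while later ones
are defined. Our programs keep only the length of the available prefix.
Theorems~\ref{t:dec} and~\ref{t:upper} show that this is a weaker setting, to
which those two results do not extend.

\textit{Counter Systems.} The demand procedure resembles a pushdown system with
one counter and resets. The test in Theorem~\ref{t:dec} is the self-covering
argument for well-structured systems, which Leroux, Praveen and Sutre~\cite{LPS}
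use for pushdown vector addition systems. Schmitz and Zetzsche~\cite{SZ} prove
coverability undecidable for such systems with one counter and resets. They use
weak multiplication and division, and check for losses by reversing the
computation from the stack. Lemma~\ref{l:shrink} adapts their idea. Coding
counters by prime exponents is due to Minsky~\cite{Minsky}, and
Lemma~\ref{l:bound} is in the spirit of P\'eter's reduction of nested
recursion~\cite{Peter}.

\section{Conclusions}\label{s:concl}

We have determined what counting cells can establish about moded stream programs
with one output per predicate and acyclic clause bodies. Each finite observation
is decidable. Productivity is $\Pi^0_1$-complete, and remains so for programs
that are choice-free and LP-TM terminating. The unbounded demand functions of
productive one-input predicates are exactly the monotone functions, zero at
zero, that are primitive recursive together with their inverses.

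We have not treated predicates with several outputs, cyclic data flow within a
clause, or local productivity under unrestricted unification. Another open
problem is to find syntactic restrictions on nesting that admit definitions such
as $Log$ and keep productivity decidable.

\end{document}
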